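# Lossless Assume-Guarantee Contracts in Parity Games with Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract between controllers is *lossless* if each side may choose any implementation of its part, every combination of choices is correct, and every behavior of a correct system arises from some combination. We decide when such a contract exists for two cooperating players with arbitrary, possibly incomparable, partial observations. The players use deterministic strategies in a finite synchronous game with a joint parity objective, and they face an adversarial environment whose moves both of them see.

We prove that a lossless contract exists exactly when two observability conditions hold and each player passes a test in which only its own strategy is synthesized. The problem is EXPTIME-complete, and whenever a lossless contract exists, an ω-regular one can be computed. The core of the proof is a finite-state priority construction that resolves the circular dependence between the players' liveness obligations. The problem becomes undecidable for three players, even without an environment, and for two players if the environment's moves are hidden. If every player observes the priorities and the environment's moves, it is decidable for any number of players.

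## 1 Introduction

Assume-guarantee contracts allow the controllers of interacting components to be designed separately. A contract that fixes one controller per component does this only in name. A useful contract asks for the necessary cooperation and leaves all other choices open. Anand, Nayak and Schmuck [1] formalized this aim through *independently realizable and maximally cooperative* (iRmaC) specifications. They showed that these can always be computed for two players in a turn-based parity game with full observation and no external adversary.

Physical components rarely see each other's state. It is remarked in [1] that the computed contracts remain implementable when the relevant information can be recovered from observations, but this case is not treated formally. It is not merely a matter of implementation, because the desired contract may cease to exist.

**Example 1.** A sender and a receiver share a radio channel. In each round the sender transmits or is silent, and the receiver listens or rests. Listening is effective only after a round of rest. The joint objective is that infinitely many messages are received.

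If the sender sees which messages arrive, there is a contract that loses nothing. The receiver promises to listen effectively infinitely often. The sender promises that infinitely many messages arrive or that it eventually transmits in every round.

Now let the sender see nothing. Every schedule with infinitely many transmissions occurs in some correct behavior, so the contract must allow it. But each receiver strategy misses one of these schedules entirely. Correct pairs of controllers still exist, yet every contract must exclude some correct behavior.

This paper determines when nothing needs to be excluded. We allow simultaneous moves, arbitrary observations, and an adversarial environment with public moves, such as task assignments announced to all components. Finding a single correct pair of controllers is easy in this model, since each can simulate the other. The difficulty comes from the freedom that a contract gives to a partner who cannot be observed. Our results are as follows.

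(i) For two players, we characterize the existence of a lossless contract by three conditions (Theorem 11). None of them asks for the joint synthesis of two partially informed strategies, and no hierarchy between the observations is assumed.

(ii) For two players, existence is EXPTIME-complete, and ω-regular contracts always suffice (Theorem 9).

(iii) A third player, or an environment hidden from both players, makes the problem undecidable (Theorem 20). If all players observe the priorities, the first of the three conditions suffices for any number of players (Theorem 21).

The main obstacle is circular reasoning about liveness.

**Example 2.** Two robots see only whether a shared gate is open. Each can wait, push or repair. Pushing jams the gate, and a jammed gate opens when one robot repairs while the other waits. The gate should eventually stay open. Always waiting is a reasonable policy for either robot, as its partner can then achieve the objective. If both adopt it, a jammed gate stays jammed. The same happens if both always repair.

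In this example the robots can take turns forever. In general a player can afford only finitely many attempts to take the lead, since infinitely many may violate the parity condition. It also cannot tell whether an attempt failed because it misjudged the state or because its partner interfered. We show that the attempts can nevertheless be coordinated, with finite memory and without extra communication.

Synthesis for incomparably informed players is undecidable in general [11, 18, 20], and so are many forms of assume-guarantee synthesis with partial information [6]. The negotiation procedure of [15] handles partial views but is incomplete. The permissive templates of [1, 2], and their recent extension to concurrent games [3], assume full observation. The closest classical result is due to Rudie and Wonham [22], who characterize the languages of finite words that decentralized supervisors can achieve exactly. Our first two conditions adapt their co-observability and decomposability. Both hold in Example 1, so they do not suffice for liveness. Several other decentralized supervision problems are undecidable [24].

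Our third condition combines the conditional objectives of assume-guarantee synthesis [9] with a non-blocking requirement in the spirit of [7, 16]. Guessing a joint plan and revising it upon refutation goes back to Gold [12], and a randomized version is used for decoupled planning in [4]. We organize the revisions by the finite-injury method (see [23]) and by a list resembling a latest appearance record [13].

Unlike the negotiation in [1], our procedure knows both objectives. We make no privacy claim.

**Outline.** Section 2 fixes the model and Section 3 states the problem. Section 4 gives the three conditions, proves them necessary, and shows how to check them. Section 5 proves them sufficient. Section 6 treats lower bounds and variants.

## 2 Preliminaries

**Games.** A game for players $0,\dots,k-1$ consists of the following finite data:

- vertices $V$, with an initial vertex $v_0$;
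- nonempty action sets $A_i$ for the players and $E$ for the environment, giving *moves* $\Sigma=A_0\times\dots\times A_{k-1}\times E$;
- a transition function $\delta:V\times\Sigma\to V$;
- observation functions $o_i:V\times\Sigma\to O_i$;
- a priority function $P:V\to\mathbb N$.

All functions are given as tables. The game has *no environment* if $|E|=1$. A *history* is a word in $\Sigma^*$ and a *play* is a word in $\Sigma^\omega$. We write $\delta(h)$ for the vertex reached by $h$ from $v_0$.

**Winning Conditions.** The objective $\Phi$ is the set of plays in which the highest priority visited infinitely often is even. As in the definition of iRmaC specifications, only the conjunction of the players' objectives matters. Several ω-regular objectives are therefore handled by taking the product with a deterministic parity automaton for their conjunction. Complexity bounds refer to this product.

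**Views.** When the move $x=(a,e)$ is made at $v$, Player $i$ receives the letter
$$\gamma_i(v,x)=(a_i,\,e,\,o_i(v,x)).$$
Thus the environment's moves are public. The sequence of these letters is the player's *view*. We write $h\sim_i h'$ for histories or plays with the same view. A set of plays is *$i$-local* if it is closed under $\sim_i$.

**Strategies.** A strategy of Player $i$ is a function $\pi_i:\Sigma^*\to A_i$ that depends only on the view. It is *finite-state* if a finite machine computes it from the view. A play or history *complies* with $\pi_i$ if all its $i$-actions are those chosen by $\pi_i$. It complies *after* a prefix $h$ if this holds from the end of $h$ on. The set $\mathrm{Out}(\pi_i)$ of complying plays is $i$-local.

**Winning.** A profile $(\pi_i)_i$ is *winning* if $\bigcap_i\mathrm{Out}(\pi_i)\subseteq\Phi$. Let $W$ be the set of plays that comply with some winning profile. These are the behaviors of correct systems. Without an environment, $W=\Phi$.

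Let $Z$ be the set of vertices from which a fully informed *team*, choosing all players' actions, can enforce $\Phi$ against the environment. An action tuple $a$ is *safe* at $v$ if $\delta(v,(a,e))\in Z$ for all $e$. A move, history or play is safe if all its tuples are. Let $H$ be the set of safe histories.

**Lemma 3.** If $v_0\notin Z$, then $W=\emptyset$. Otherwise, $W$ is the set of safe plays in $\Phi$, and $H$ is the set of their prefixes.

*Proof.* Along its own outcomes, a team strategy is a function of the environment's moves, which every player sees. Hence team strategies and profiles generate the same sets of plays. A winning team strategy uses only safe tuples along its outcomes. Conversely, given a safe play in $\Phi$, the team can follow it as long as the environment does, and win from $Z$ otherwise. Finally, a safe history ends in $Z$ and can be continued by a winning team strategy. ∎

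Unless stated otherwise, we assume $v_0\in Z$.

**Beliefs.** Put $B_i(h)=\{\delta(h'):h'\in H,\ h'\sim_i h\}$. This set is computed from the view by a subset construction over safe moves. An action of Player $i$ is *allowed* at $h$ if it belongs to a tuple that is safe at some vertex of $B_i(h)$. If $B_i(h)=\emptyset$, all actions are allowed. Finally, let
$$L_i=\{\rho:\rho\sim_i\rho'\text{ for some }\rho'\in W\}.$$
These are the plays that look correct to Player $i$. In such a play, all actions of Player $i$ are allowed.

**Standard Results.** Parity games have positional strategies that win from the entire winning region [10]. They can be solved in time $n^{O(d)}$ for size $n$ and $d$ priorities. Emptiness of alternating parity tree automata is decidable in exponential time. If the language is nonempty, a finite machine of exponential size generating an accepted tree can be computed within the same bound [10, 17].

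## 3 Contract-Based Synthesis

### 3.1 Lossless Contracts

A *contract* is a tuple $(\Psi_i)_i$ in which $\Psi_i$ is an $i$-local set of plays. An *implementation* of $\Psi_i$ is a strategy $\pi_i$ with $\mathrm{Out}(\pi_i)\subseteq\Psi_i$. So each player must meet its part whatever the others do.

**Definition 4 (Lossless Contracts).** A contract is *lossless* if

- **(L1)** $\bigcap_i\Psi_i=W$, and
- **(L2)** for each $i$, every play in $W$ complies with some implementation of $\Psi_i$.

We do not require the sets $\Psi_i$ to be ω-regular. The notion is in fact independent of any specification language.

**Proposition 5.** A lossless contract exists if and only if there are sets of strategies $S_i$ such that the plays generated by profiles in $\prod_iS_i$ are exactly those of $W$.

*Proof.* Given a lossless contract, let $S_i$ consist of the implementations of $\Psi_i$. Given the sets $S_i$, let $\Psi_i=\bigcup_{\pi\in S_i}\mathrm{Out}(\pi)$. ∎

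**Remark 6.** For two players, take $\Psi_i$ as the guarantee and $\Psi_{1-i}$ as the assumption of Player $i$. This is an independently realizable contract in the sense of [1], and (L1) is their language condition for maximal cooperation.

Condition (L2) is stronger than their realizability condition. It is needed to ensure that no behavior is lost. For example, suppose the players must simultaneously choose equal bits. The contract $\Psi_i=W\cup\{\text{Player }i\text{ chooses }0\}$ satisfies (L1) and can be implemented, but no implementation chooses $1$. Proposition 22 covers the weaker notion as well.

All our contracts have the same form. For a strategy $\pi_i$ that chooses only allowed actions, let $\mathrm{Rec}(\pi_i)$ be the set of plays in which all actions of Player $i$ are allowed and which comply with $\pi_i$ after some prefix. Put
$$\Psi_i=L_i\cup\mathrm{Rec}(\pi_i).\tag{1}$$
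We call $\pi_i$ the *recovery strategy*. It is itself an implementation of $\Psi_i$.

**Lemma 7.** The contract (1) is lossless provided that $\bigcap_i\Psi_i\subseteq W$.

*Proof.* Each $\Psi_i$ is $i$-local and contains $W$. For (L2), let $\rho\in W$. Player $i$ copies its actions from $\rho$ while its view agrees with that of $\rho$, and uses $\pi_i$ afterwards. Then $\rho$ complies with this strategy. Every complying play either has the view of $\rho$, and lies in $L_i$, or lies in $\mathrm{Rec}(\pi_i)$. ∎

### 3.2 Problem Statement and Main Result

**Problem 8.** Given a game, decide whether $W\ne\emptyset$ and a lossless contract exists. If so, compute one.

**Theorem 9.** For two players with arbitrary observations and public environment moves, the decision part of Problem 8 is EXPTIME-complete. If a lossless contract exists, one of the form (1) with finite-state recovery strategies can be computed in doubly exponential time. In particular, this contract is ω-regular.

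The upper bounds follow from Theorem 11, Proposition 13 and Lemma 18. The lower bound is part of Theorem 20.

## 4 Conditions for Lossless Contracts

In Sections 4 and 5 there are two players.

### 4.1 Accommodating Strategies

**Definition 10.** A strategy $\tau_i$ is *accommodating* if the following hold for every $h\in H$.

- **(A1)** Every play in $L_{1-i}$ that extends $h$ and complies with $\tau_i$ after $h$ belongs to $W$.
- **(A2)** There is a function $\lambda:\Sigma^*\to A_{1-i}$ such that every play that extends $h$ and complies with both $\tau_i$ and $\lambda$ after $h$ belongs to $W$.

By (A1), the player achieves the objective whenever its partner sees nothing wrong. By (A2), it never prevents its partner from achieving the objective. The function $\lambda$ is fully informed and may depend on $h$. It need not be a strategy that the actual partner could use.

**Theorem 11.** A two-player game with $W\neq\emptyset$ has a lossless contract if and only if the following hold.

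- **(C1)** For every $h\in H$, every tuple of actions allowed at $h$ is safe at $\delta(h)$.
- **(C2)** $L_0\cap L_1=W$.
- **(C3)** Each player has an accommodating strategy.

The two strategies in (C3) are chosen independently. As Example 2 shows, they may fail when used together. In Example 1 without acknowledgements, the receiver has no strategy satisfying (A1).

By induction on the length of prefixes, (C1) implies:

$$\text{a play in which all players' actions are allowed is safe.}\tag{2}$$

### 4.2 Necessity

**Proposition 12.** A lossless contract implies (C1)–(C3). The implication to (C1) holds for any number of players.

*Proof.* Let $(\Psi_i)_i$ be lossless. Locality and (L1) give $L_i\subseteq\Psi_i$, and (C2) follows.

For (C1), let $h\in H$ and let $a_i$ be allowed at $h$, for each $i$. By Lemma 3, some play in $W$ has a prefix $h'\sim_ih$ that is followed by the action $a_i$. By (L2), this play complies with an implementation $\sigma_i$. So $h$ complies with $\sigma_i$, and $\sigma_i(h)=a_i$. Therefore $h$, followed by the tuple $(a_i)_i$, extends to a play that complies with all $\sigma_i$. This play is in $W$, so the tuple is safe.

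For (C3), choose for each view of a safe history an implementation of $\Psi_i$ with which that history complies. This is possible by (L2). The strategy $\tau_i$ maintains a current implementation and plays its actions, starting with the one chosen for the empty view. Whenever its last action differed from that of the current implementation, it switches to the implementation chosen for its present view. On views of no safe history it acts arbitrarily, unless the history still complies with the current implementation, in which case it keeps following that implementation.

Let $h\in H$, and let $\sigma$ be current at $h$. Then $h$ complies with $\sigma$. A play that extends $h$ and complies with $\tau_i$ after $h$ causes no further switch, so it lies in $\mathrm{Out}(\sigma)\subseteq\Psi_i$. Since $\Psi_i\cap L_{1-i}\subseteq W$, we get (A1). For (A2), take for $\lambda$ an implementation of $\Psi_{1-i}$ with which $h$ complies. ∎

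### 4.3 Checking the Conditions

We encode strategies as trees, as is usual for synthesis with incomplete information [14].

**Proposition 13.** Conditions (C1)–(C3) can be decided in exponential time. If (C3) holds, finite-state accommodating strategies of exponential size can be computed within the same bound.

*Proof.* First compute $Z$. To check (C1), explore the triples $(\delta(h),\delta(h'),\delta(h''))$ for safe histories with $h'\sim_0h$ and $h''\sim_1h$.

By Lemma 3, both $W$ and its complement have nondeterministic Büchi automata of polynomial size. So does $L_i$: the automaton guesses a play in $W$ with the same view. Hence (C2) is an emptiness test. We also obtain a Büchi automaton $N$ of polynomial size for $L_{1-i}\setminus W$.

A strategy $\tau_i$ is an $A_i$-labelled tree whose directions are the view letters of Player $i$. We build an alternating automaton for such trees. Each of its copies stores a vertex $v$, and *following* a move $x$ means passing to $\delta(v,x)$ in direction $\gamma_i(v,x)$. There are two tests.

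*Test for (A1).* All branching is universal, and each copy also simulates a run of $N$. In a first phase, the automaton follows all safe moves and ignores the labels. At every node it also starts a second phase, which follows all moves whose $i$-action is the current label. A branch rejects if it visits accepting states of $N$ infinitely often in the second phase. Such a branch is exactly a counterexample to (A1).

*Test for (A2).* A first phase again follows all safe moves, and it starts a second phase at every node. In the second phase, the automaton existentially chooses an action of Player $1-i$ that forms a safe tuple with the current label. It then branches universally over $E$. This phase uses the priorities of the game, while branches that stay in the first phase accept. The second phase started at $h$ accepts exactly when a function $\lambda$ as in (A2) exists.

The conjunction of these tests is an alternating parity tree automaton of polynomial size that accepts exactly the accommodating strategies. The claim follows from the results quoted in Section 2. ∎

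## 5 Resolving the Circularity

Assume (C1)–(C3), and fix finite-state accommodating strategies $\tau_0,\tau_1$. We construct recovery strategies $\pi_0,\pi_1$ for which (1) is lossless.

Each player follows $\tau_i$ by default. Occasionally it guesses the current configuration and takes the lead, until its observations refute the guess. A schedule that both players compute from the environment's moves determines when to guess and what to guess.

### 5.1 Hypotheses and Worlds

For $h\in H$, the *configuration* $q(h)$ consists of $\delta(h)$ and the memory states of $\tau_0$ and $\tau_1$ after the two views of $h$. Let $Q=\{q(h):h\in H\}$, and write $v(q)$ for the vertex of $q$. A move $x$ that is safe at $v(q)$ determines a successor $q\cdot x\in Q$.

Consider the following full-information parity game on $Q$. Player $i$ chooses an action that forms a safe tuple with the action of $\tau_{1-i}$, and then the environment moves. By (A2) for $\tau_{1-i}$, Player $i$ wins from every configuration. Fix a positional winning strategy $\lambda_i:Q\to A_i$. Let $\mu_i(q)$ be the safe tuple formed by $\lambda_i(q)$ and the action of $\tau_{1-i}$ in $q$.

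Player $i$ maintains the memory of $\tau_i$, its belief $B_i$, and a *hypothesis* $g_i\in Q\cup\{\bot\}$, initially $\bot$. These are used as follows.

- **Acting.** The *prescribed* action is that of $\tau_i$ if $g_i=\bot$, and $\lambda_i(g_i)$ otherwise.
- **Updating.** After a round with environment move $e$, a hypothesis $g_i\neq\bot$ predicts the move $\hat x=(\mu_i(g_i),e)$. If the letter received is $\gamma_i(v(g_i),\hat x)$, the hypothesis becomes $g_i\cdot\hat x$. Otherwise it becomes $\bot$. The value $\bot$ is left unchanged.
- **Adopting.** For $q\in Q$, the operation $\mathrm{adopt}_{i,q}$ sets $g_i:=q$ if $g_i=\bot$ and $v(q)\in B_i$. Otherwise it does nothing.

These rules preserve the invariant that $g_i=\bot$ or $v(g_i)\in B_i$.

Prescribed actions are always allowed. For $g_i\ne\bot$ this follows from the invariant. For $g_i=\bot$ and $B_i\neq\emptyset$ it follows from (A2), applied to a safe history with the same view.

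A *world* is a tuple $(q(h),B_0(h),B_1(h),g_0,g_1)$ with $h\in H$, where each $g_i$ satisfies the invariant. Let $\Omega$ be the finite set of worlds. For $w\in\Omega$ and $e\in E$, let $w\cdot e$ be the result of one round in which both players take their prescribed actions. By (C1), this is again a world. Adoption also maps worlds to worlds.

A world with configuration $q$ is *idle* if $g_0=g_1=\bot$. It is *led by $i$* if $g_i=q$ and $g_{1-i}=\bot$.

**Lemma 14.** If $w$ is led by $i$, then $w\cdot e$ is led by $i$, and every operation $\mathrm{adopt}_{i,q}$ fixes $w$. If $w$ is idle with configuration $q$, then $\mathrm{adopt}_{i,q}(w)$ is led by $i$.

*Proof.* In a world with configuration $q$ that is led by $i$, the prescribed tuple is $\mu_i(q)$, so the prediction of Player $i$ is correct. Adoption has no effect because $g_i\neq\bot$. The last claim holds because $\delta(h)\in B_i(h)$ for $h\in H$. ∎

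### 5.2 The Schedule

The *schedule* is a finite list $X_0,X_1,\dots$ of subsets of $\Omega$, called *slots*. Slot $j$ is *owned* by Player $j\bmod2$. Each player keeps a private *pointer* $p_i$ to a slot that it owns. Initially the list is $(\Omega,\Omega)$, with $p_0=0$ and $p_1=1$. Each round has three steps.

1. **Call.** Skip this step if no slot contains an idle world. Otherwise, *call* the least slot $j$ that contains one. Let $i$ be its owner, and let $q$ be the configuration of its first idle world in a fixed order on $\Omega$.
   - Replace $X_j$ by its image under $\mathrm{adopt}_{i,q}$.
   - Delete all later slots, and append $X_{j+1}=X_{j+2}=\Omega$.
   - If $p_i=j$, Player $i$ applies $\mathrm{adopt}_{i,q}$ to its own hypothesis.
   - A player whose pointer exceeds $j$ moves it to the slot that it owns among $j+1$ and $j+2$.
2. **Move.** The prescribed actions are determined, and a move is played, with environment move $e$. The players update their memories, beliefs and hypotheses. Every slot $X$ is replaced by $X\cdot e=\{w\cdot e:w\in X\}$.
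3. **Append.** Append two slots equal to $\Omega$. A player whose actual action differed from its prescribed one moves its pointer to the new slot that it owns.

The list depends only on the environment's moves. The pointer and hypothesis of Player $i$ depend only on its view. Hence the prescribed actions define a strategy $\pi_i$ on all histories, including those that do not comply with it.

A player that departs from $\pi_i$ goes to the end of the list and thereby takes responsibility for all possible worlds. Its partner need not notice this.

### 5.3 Properties of the Recovery Strategies

**Termination.** The list evolves forever, but each fixed slot eventually stops being called.

**Lemma 15.** Along every play, each index $j$ is called only finitely often. If the play complies with $\pi_i$ after some prefix, then $p_i$ is eventually constant and Player $i$ adopts only finitely often.

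*Proof.* We use induction on $j$. After the last call of a smaller index, slot $j$ eventually exists and is never deleted again. From then on it changes only through the maps $w\mapsto w\cdot e$ and through adoptions by its owner. By Lemma 14, the number of its worlds that are not led by its owner never increases. This number strictly decreases at each call of $j$, which proves the first claim.

Step 1 never increases a pointer, because the new position is the least index above $j$ of the right parity. Step 3 changes $p_i$ only when Player $i$ departs from $\pi_i$. So $p_i$ is eventually constant, and that slot is called only finitely often. ∎

**Soundness.** We first consider one recovering player, and then two.

**Lemma 16.** Let $\rho$ be a play.

(a) If $g_i\neq\bot$ at all times from some point on, then $\rho\in L_i$.

(b) If $\rho$ is safe, lies in $L_{1-i}$, and complies with $\pi_i$ after some prefix, then $\rho\in W$.

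*Proof.* (a) Let $h$ be a prefix from which on $g_i\neq\bot$. By the invariant, some safe history $h'\sim_ih$ ends in $v(g_i)$. Extend $h'$ by the moves that Player $i$ predicts along the rest of $\rho$. These moves are safe and follow the winning strategy $\lambda_i$, so the resulting play is in $W$. No prediction is refuted, so this play has the same view as $\rho$.

(b) By Lemma 15, Player $i$ eventually stops adopting. If it then keeps a hypothesis forever, we have $\rho\in L_i\cap L_{1-i}=W$ by (a) and (C2). Otherwise $g_i=\bot$ from some point on. Then $\rho$ complies with $\tau_i$ after a safe prefix, and (A1) applies. ∎

**Lemma 17.** A safe play that complies with both $\pi_0$ and $\pi_1$ after some prefix belongs to $W$.

*Proof.* Along a safe play, the true configuration and the players' beliefs and hypotheses form a world, which we call the *actual world*. We claim that, at the start of each round and after Step 1,
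$$\text{the actual world belongs to }X_p,\quad\text{where }p=\max(p_0,p_1).\tag{3}$$
This holds initially. Suppose that Step 1 calls slot $j$.

- If $p<j$, then the pointers, the actual world and $X_p$ are unchanged.
- If $p=j$, then the pointer of the owner of $j$ is $j$, and the other pointer is smaller. The actual world and $X_p$ undergo the same adoption.
- If $p>j$, then the larger pointer now refers to a slot equal to $\Omega$.

Now consider Steps 2 and 3. If both players take their prescribed actions, the actual world and $X_p$ undergo the same map $w\mapsto w\cdot e$, and the pointers stay. Otherwise, the larger pointer moves to a slot equal to $\Omega$. This proves (3).

By Lemma 15, there is a time after which both pointers are constant and no index up to $p$ is called. From then on nobody adopts, and $X_p$ contains no idle world at the start of any round. By (3), the actual world is never idle at these times.

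Without adoptions, a lost hypothesis is never regained. So some Player $i$ keeps its hypothesis forever. Lemma 16(a) puts the play in $L_i$. Lemma 16(b), applied to Player $1-i$, then puts it in $W$. ∎

**Finite Memory.** Although the list is unbounded, only a bounded part of it matters.

**Lemma 18.** The strategies $\pi_0,\pi_1$ are finite-state. Machines for them can be computed in doubly exponential time in the size of the game.

*Proof.* Call a slot *essential* if it is not contained in the union of the earlier slots. There are at most $|\Omega|$ essential slots, and a called slot is always essential.

An inessential slot stays inessential until it is deleted. Indeed, Step 2 applies the same map to all slots and so preserves inclusions. A call leaves all earlier slots unchanged and deletes all later ones.

Moreover, the union of the slots before any position equals the union of the essential slots before it. It therefore suffices to store the essential slots in order, their owners, and the parity of the length of the list. After each step, we discard the slots that are no longer essential.

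A pointer is stored as the number of essential slots before it, together with a bit saying whether its own slot is essential. This determines whether the pointer is smaller than, equal to, or larger than a called index. It can also be updated in each step.

The representation has $O(|\Omega|^2)$ bits. By Proposition 13, $|\Omega|$ is at most exponential in the size of the game. ∎

*Proof of Theorem 11.* Necessity is Proposition 12. For sufficiency, take the contract (1) for $\pi_0,\pi_1$, and let $\rho\in\Psi_0\cap\Psi_1$. All actions in $\rho$ are allowed, so $\rho$ is safe by (2). There are three cases.

- If $\rho\in L_0\cap L_1$, then $\rho\in W$ by (C2).
- If $\rho\in\mathrm{Rec}(\pi_i)\cap L_{1-i}$ for some $i$, then $\rho\in W$ by Lemma 16(b).
- If $\rho\in\mathrm{Rec}(\pi_0)\cap\mathrm{Rec}(\pi_1)$, then $\rho\in W$ by Lemma 17.

By Lemma 7, the contract is lossless. ∎

Lemma 17 is also a fault-tolerance guarantee. The controllers $\pi_0,\pi_1$ achieve the objective even if finitely many of their actions are overridden by other allowed actions. Neither needs to be told when this happens to its partner.

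## 6 Lower Bounds and Variants

### 6.1 Hardness and Undecidability

In a *team reachability game*, $m$ partially observing players move simultaneously with an adversary on a finite graph. The adversary's moves are not public. The team wins if it has a profile under which every play enters a target vertex. We may assume that the initial vertex is not a target.

**Lemma 19.** For fixed $m$, a team reachability game $R$ with $m$ players can be transformed in polynomial time into a game with $m+1$ players, no environment and a Büchi objective, which has a lossless contract if and only if the team wins $R$.

*Proof.* The new Player $m$ observes nothing. In each round it chooses a move of the adversary and a bit. The other players act and observe as in $R$, except that Player 0 may instead *guess* this bit.

A round is a *success* if it contains a correct guess, or if it contains no guess and enters the target. After a success or any guess, the game restarts from the initial vertex of $R$. Players $0,\dots,m-1$ observe successes and restarts. The objective $\Phi$ asks for infinitely many successes.

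Player 0 might always guess correctly. Hence all tuples are safe, $W=\Phi\neq\emptyset$, and $L_m$ contains every play. For $i<m$ we have $L_i=\Phi$.

Suppose that a lossless contract exists. Then $\Psi_m$ contains every play, so implementations of $\Psi_0,\dots,\Psi_{m-1}$ together enforce $\Phi$ against every action sequence of Player $m$. Assume that the team does not win $R$. From the start or from any restart, these implementations induce a profile in $R$, once guesses are replaced by arbitrary actions. Some play of this profile avoids the target. Let Player $m$ follow that play until Player 0 guesses, and choose the opposite bit in that round. Repeating this produces a complying play without any success, a contradiction.

Conversely, suppose that the team wins $R$. By König's lemma, it has a profile that wins within some number $N$ of rounds. Define $\pi_0,\dots,\pi_{m-1}$ as follows. In every round divisible by $N+1$, Player 0 guesses. In the next $N$ rounds, the team plays its winning profile from the beginning, until a success occurs. Let $\pi_m$ be arbitrary.

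A play that eventually complies with $\pi_0,\dots,\pi_{m-1}$ has infinitely many successes. So does a play in $L_i$ for some $i<m$. Hence the contract (1) satisfies $\bigcap_{i<m}\Psi_i=\Phi$, and it is lossless by Lemma 7. ∎

**Theorem 20.** Already for Büchi objectives, Problem 8 is

(a) EXPTIME-hard for two players without an environment;

(b) undecidable for three players without an environment;

(c) undecidable for two players if the environment's moves are removed from their views.

*Proof.* For $m=1$, team reachability is EXPTIME-hard [8, 21], which gives (a).

For $m=2$, team reachability is undecidable, as is known from work on multiplayer games [18]. We include an argument for the present model, using the coordinate queries of [5]. By the standard encoding of halting computations, it is undecidable whether a given set of Wang tiles can tile some $2^n\times2^n$ square, $n\ge1$, with a white boundary.

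In each round, each player either asks for more input or names a tile. While both ask for more, the adversary privately gives each of them one further bit of each coordinate of a cell. The graph tracks whether the two cells are equal, adjacent, or on the boundary. The target is reached exactly when both players name tiles in the same round, after at least one round of input, and these tiles respect the constraints:

- equal cells receive equal tiles;
- adjacent cells receive matching tiles;
- boundary edges are white.

A tiling yields a winning profile. Conversely, under a winning profile the two stopping times agree for all pairs of input streams. Each depends only on one stream, so both equal a constant $n$. The answers then describe a tiling. Lemma 19 gives (b).

For (c), regard Player 2 in this construction as the environment. Any winning profile yields a win in $R$, by the first part of the proof of Lemma 19. If the team wins $R$, the sets $\Psi_0,\Psi_1$ from the second part have intersection $\Phi$, and each play in $\Phi$ complies with implementations of both. So $W=\Phi$, and the contract is lossless. ∎

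We leave open the case of two players of whom exactly one sees the environment's moves.

### 6.2 Observable Priorities

In the undecidable instances of Theorem 20(b), all players but one observe the priorities. If all of them do, the obstruction disappears.

**Theorem 21.** Consider a game with any number of players, public environment moves, and $W\neq\emptyset$. Suppose that each $o_i(v,x)$ determines $P(\delta(v,x))$. Then a lossless contract exists if and only if (C1) holds. This is decidable, and an ω-regular lossless contract can then be computed.

*Proof.* Necessity is Proposition 12, and (C1) is decidable as in Proposition 13.

Assume (C1). Let $\mu$ be a positional team strategy that wins from all of $Z$. A *token* is a tuple $(\delta(h),(B_i(h))_i)$ with $h\in H$. The players maintain a common queue that contains each token once.

Let $\hat v$ be the vertex of the token at the head. Player $i$ plays its component of $\mu(\hat v)$ if its belief allows this action. Otherwise it plays a fixed action that its belief allows. After each round, the queue is updated as follows.

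1. Advance each token by the observed environment move and by the actions that this rule selects for the token's beliefs. By (C1), the result is a token.
2. Delete the tokens whose new vertex does not have the observed priority.
3. Keep only the first copy of each token, and append the missing tokens in a fixed order.

The queue depends only on information that every player has. So this defines finite-state strategies $\pi_i$ that choose allowed actions.

Consider a safe play that eventually complies with all of them. From then on, the token describing the actual history passes the priority test in every round. Its position never increases, and it decreases whenever the head is deleted. So the head is deleted only finitely often.

The head token always advances according to $\mu$, because $\hat v$ belongs to each of its beliefs. The play therefore eventually has the same priorities as a play following $\mu$, and it lies in $W$.

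Now let $\rho$ belong to all the sets (1). It is safe by (2). If $\rho\in L_i$ for some $i$, then it has the same priorities as a play in $W$, so $\rho\in W$. Otherwise, it eventually complies with every $\pi_i$, and again $\rho\in W$. Lemma 7 completes the proof. ∎

In a turn-based game with full observation, (C1) always holds, because only one participant's choice matters at each vertex. This explains why no obstruction to existence arises in the setting of [1].

### 6.3 Contracts That Are Only Realizable

Call a contract *weak* if it satisfies (L1) and each $\Psi_i$ has an implementation. This is the direct analogue of the iRmaC conditions of [1] for a fixed initial vertex.

**Proposition 22.** With public environment moves, existence of a weak contract is EXPTIME-complete for two players and undecidable for three.

*Proof.* The proof of Lemma 19 derives a win in $R$ from a weak contract, and it constructs a lossless contract from a win in $R$. So the lower bounds carry over.

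For two players, a weak contract exists exactly when (C2) holds and some winning profile $(\sigma_0,\sigma_1)$ satisfies
$$\mathrm{Out}(\sigma_i)\cap L_{1-i}\subseteq W\qquad\text{for }i=0,1.\tag{4}$$
Necessity follows from $L_i\subseteq\Psi_i$. For sufficiency, take $\Psi_i=L_i\cup\mathrm{Out}(\sigma_i)$.

A Büchi automaton can be determinized into a parity automaton with exponentially many states and linearly many priorities [19]. We thus obtain a deterministic parity automaton $D_i$ accepting the sequences of view letters of Player $i$ that are not views of plays in $L_{1-i}\setminus W$. Solve the game on $D_i$ in which Player $i$ chooses its action and an opponent completes the view letter. Call an action *permitted* at a state if all its completions lead to winning states.

Assuming (C2), a winning profile satisfying (4) exists exactly when a fully informed team can enforce $\Phi$ in the product with $D_0$ and $D_1$, using only permitted actions. Such a profile clearly gives such a team strategy.

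Conversely, each player simulates the team strategy from the environment's moves. At its first unexpected observation, it switches to a winning strategy on $D_i$. The two players together generate only plays of the team strategy, so the profile is winning. Plays in which Player $i$ switches satisfy (4) by the choice of $D_i$. All other plays complying with its strategy lie in $L_i$, so (C2) gives (4) for them.

All the games involved have exponential size and polynomially many priorities, so they can be solved in exponential time. ∎
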